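\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nolistsep}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}

\title{Herding caused by congestion:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a model of observational learning with four signals, Heinsalu (2019,
Proposition~2) gives parameter conditions under which a cost of copying
earlier players increases herding. This note proves parts (a) and (b) of that
proposition in full from one updating rule. Part (c), which compares the
fourth player's behaviour history by history, is false as stated, and the same
rule gives its exact replacement. Under the conditions of (a) and (b), part (c)
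fails at exactly one history if the prior is not uniform. If the prior is
uniform, it holds if and only if the fourth player resolves two ties in favour
of his signal.
\end{abstract}

This note concerns players who move one at a time, learn from the actions of
their predecessors, and pay a cost for repeating those actions.
\cite{heinsalu2019} discovered that such a cost can make a herd start sooner.
The cost leads the second player to act on a weak signal that he would
otherwise disregard. Agreement between the first two players then carries
enough information for the third to disregard even a strong signal.

The main result of that paper, its Proposition~2, has three parts, each subject
to inequalities on the parameters. Part (a) says that without the cost, the
third player never herds. Part (b) says that with the cost, he herds whenever
the first two agree, and extends this to later pairs of players. Part (c) says
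that after any history where the fourth player responds to his signal with the
cost, he also responds without it.

The proof below follows one number, the gap between the public log likelihood
ratio and the cutoff at which a player is indifferent. The size of the gap
determines both how the player acts and what others infer. Writing actions as
$\pm1$ lets one formula cover a history and its mirror image. Part (a) then
takes two updates, both claims of (b) come from one induction, and the fourth
player takes one more update. The two tables of histories in the original proof
are not needed, nor are two of the original hypotheses.

Parts (a) and (b) are proved at full strength. Part (c) cannot be, because it
is false: under the conditions of (a) and (b), every non-uniform prior yields a
counterexample. Proposition~\ref{prop:main}(c) below determines, under those
conditions, exactly where the original claim holds. One further inequality
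ensures that the cost still raises the \emph{probability} that the fourth
player ignores his signal.

The underlying model is that of \cite{banerjee1992} and \cite{bhw1992}, with
congestion as in \cite{gaigl2009} and \cite{eyster2014}. The signal structure,
the parameter conditions, the cutoff and the four likelihood ratios used below
are taken from \cite{heinsalu2019}. So is the idea that play restarts after two
players disagree, which goes back to the binary example of \cite{bhw1992}.

Dividing public beliefs into regions of constant behaviour is standard; see
\cite{smith2000}. The distance between the public belief and a congestion
cutoff is also central in \cite{ivanik2026}, who study costly information
acquisition. The contribution here is the shorter argument and the correction.
I know of no other proof or correction of the proposition. No result from the
literature is used in the proofs.

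Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} contains
the proofs and an example, and Section~\ref{sec:discussion} compares the
results with the original ones.

\section{Model}
\label{sec:model}

The state $\theta$ and the actions take the values $L=-1$ and $R=+1$. The state
is $R$ with prior probability $p_0\in[\frac12,1)$. Player $t=1,2,\ldots$ sees
the history $a^{t-1}=(a_1,\ldots,a_{t-1})$ and a private signal $s_t$, and then
picks $a_t$. He earns $1$ if $a_t=\theta$, and pays $k$ times the fraction of
his predecessors who picked $a_t$. Player $1$ pays nothing. The congestion cost
$k$ lies in $[0,1)$, the range in which the cutoffs in the original hypotheses
are defined.

Signals are independent given the state. Each points to $L$ or $R$ and is
strong or weak. In either state, a signal is strong and correct with
probability $Q$, strong and wrong with probability $p_S-Q$, weak and correct
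with probability $q$, and weak and wrong with probability $1-p_S-q$. All four
probabilities are positive. Put $l_0:=\ln\frac{p_0}{1-p_0}$ and
\begin{align*}
l_Q&:=\ln\frac{Q}{p_S-Q}, & l_q&:=\ln\frac{q}{1-p_S-q},\\
l_{Qq}&:=\ln\frac{Q+q}{1-Q-q}, & l_{\neg Q}&:=\ln\frac{1-p_S+Q}{1-Q}.
\end{align*}
These four numbers are the log likelihood ratios, in favour of $R$, of the
events ``strong signal for $R$'', ``weak signal for $R$'', ``signal for $R$''
and ``anything but a strong signal for $L$''. As in the original model,
$l_0<l_q<l_Q$ is assumed throughout. The fraction defining $l_{Qq}$ is the
mediant of those defining $l_Q$ and $l_q$, and $Q>p_S-Q$, so
\[
0\le l_0<l_q<l_{Qq}<l_Q,\qquad l_{\neg Q}>0 .
\]

Let $f_t$ be the fraction of $R$ actions in $a^{t-1}$, with $f_1:=\frac12$. A
player who faces the fraction $f$ and puts probability $p$ on state $R$ gains
$2p-1-k(2f-1)$ by choosing $R$ rather than $L$. The gain has the sign of
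$\ln\frac{p}{1-p}-c(f)$, where
\[
c(f):=\ln\frac{1+k(2f-1)}{1-k(2f-1)}
\]
is the cutoff that \cite{heinsalu2019} denotes by $l_k(f)$. Write
$c_j:=c\bigl(\frac{j+1}{2j+1}\bigr)$ for $j\ge0$. The function $c$ is
nondecreasing and $c(1-f)=-c(f)$. Hence $c_0\ge c_1\ge\cdots\ge0$, and
$|c(f)|\le c_0$ for all $f$.

An action is \emph{informative} after a history if it varies with the player's
signal, and \emph{uninformative} otherwise. A player \emph{follows his signal}
if he always picks the action to which it points. Strategies are pure, and ties
may be broken in any way. Beliefs follow Bayes' rule. A deviation from an
uninformative action leaves the public belief unchanged; this convention
matters only at histories of probability zero.

\section{Beliefs and best responses}
\label{sec:results}

For $t\ge1$, let $l_t$ be the log odds of state $R$ given $a^{t-1}$, so that
$l_1=l_0$. Define the \emph{gap} of player $t$ as
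\[
z_t:=l_t-c(f_t).
\]
With zero cost, $z_t=l_t$.

\begin{lemma}
\label{lem:rule}
Action $a_t$ is informative if $|z_t|<l_Q$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $|z_t|<l_q$, then player $t$ follows his signal and
$l_{t+1}=l_t+a_tl_{Qq}$.
\item If $l_q<|z_t|<l_Q$, then he picks $\sgn z_t$ unless his signal is strong
and points the other way. If $a_t=\sgn z_t$, then $l_{t+1}=l_t+a_tl_{\neg Q}$,
and otherwise $l_{t+1}=l_t+a_tl_Q$.
\item If $|z_t|>l_Q$, then he picks $\sgn z_t$ after every signal and
$l_{t+1}=l_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The signal adds one of $\pm l_q,\pm l_Q$ to $z_t$, and the player picks the
sign of the sum if it is nonzero. This gives the stated choices. By Bayes'
rule, $l_{t+1}-l_t$ is the log likelihood ratio of the set of signals that lead
to $a_t$.
\end{proof}

The inequalities assumed in parts (a) and (b) of the original proposition are,
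after rearrangement,
\begin{gather}
l_0+l_q<l_{Qq}<l_Q-l_{\neg Q}-l_0, \tag{A}\label{A}\\
l_0+l_{Qq}-l_q<c_0<2l_{Qq}-l_Q-l_0. \tag{B}\label{B}
\end{gather}
The original proof of part (c) maintains both. Parts (a) and (b) below are the
original claims, and part (c) is the corrected one.

\begin{prop}
\label{prop:main}
(a) Let $k=0$ and assume \eqref{A}. Then $a_3$ is informative after every
history.

\smallskip\noindent
(b) Let $k>0$ and assume \eqref{B}. Then $a_3$ is uninformative after
$a_1=a_2$, an event of probability $(Q+q)^2+(1-Q-q)^2>\frac12$. More generally,
for every $i\ge0$ with $l_0+l_{Qq}-l_q<c_i$, action $a_{2i+3}$ is uninformative
after $a_{2i+1}=a_{2i+2}$.

\smallskip\noindent
(c) Assume \eqref{A}, and let $k>0$ satisfy \eqref{B}. With cost $k$, action
$a_4$ is informative after exactly the four histories with $a_1\ne a_2$. With
zero cost, it is informative after $(L,R,L)$ and $(R,L,R)$, and at the other
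two of these histories:
\begin{itemize}
\item if $l_0>0$, it is informative after $(R,L,L)$ and uninformative after
$(L,R,R)$;
\item if $l_0=0$, a strong signal against $a_3$ leaves player $4$ indifferent,
and $a_4$ is informative if and only if he then acts on that signal.
\end{itemize}
\end{prop}
\begin{proof}
(a) Player $1$ follows his signal by Lemma~\ref{lem:rule}(i), so
$l_2=l_0+a_1l_{Qq}$. By \eqref{A}, $l_q<a_1l_2<l_Q$. Lemma~\ref{lem:rule}(ii)
therefore gives
\begin{equation}
\label{l3}
l_3=\begin{cases}
l_0+a_2(l_{Qq}+l_{\neg Q}) & \text{if } a_1=a_2,\\
l_0+a_2(l_Q-l_{Qq}) & \text{if } a_1\ne a_2.
\end{cases}
\end{equation}
Then $|l_3|<l_Q$, by \eqref{A} in the first case and by $l_0<l_{Qq}$ in the
second. So $a_3$ is informative.

\smallskip
(b) Fix $i$ with $l_0+l_{Qq}-l_q<c_i$. By \eqref{B}, $i=0$ qualifies and
$c_0<l_{Qq}$. Call players $2j+1$ and $2j+2$ pair $j$. Suppose pair $j$ starts
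from $(l,f)=(l_0,\frac12)$, as pair $0$ does. Its first member has gap $l_0$
and follows his signal, so the second has gap
\begin{equation}
\label{pair}
z_{2j+2}=l_0+a_{2j+1}(l_{Qq}-c_j).
\end{equation}
If $j\le i$, then $|z_{2j+2}|\le l_0+l_{Qq}-c_i<l_q$, so the second member
follows his signal too. If the two disagree, the next pair again starts from
$(l_0,\frac12)$. If both pick $a$, the public log odds become
$l=l_0+2al_{Qq}$, and \eqref{B} gives
\[
a\bigl(l-c(f)\bigr)\ge 2l_{Qq}-l_0-c_0>l_Q\qquad\text{for every } f.
\]
By Lemma~\ref{lem:rule}(iii), all later players then pick $a$ whatever their
signals. Thus the first agreeing pair among pairs $0,\ldots,i$ makes all later
actions uninformative, and such a pair exists if $a_{2i+1}=a_{2i+2}$.

Pair $0$ agrees exactly when its signals are both correct or both wrong. This
has probability $(Q+q)^2+(1-Q-q)^2$, which exceeds $\frac12$ because
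$Q+q>\frac12$.

\smallskip
(c) Let the cost be $k$. If $a_1=a_2$, then $a_4$ is uninformative, as just
shown. Otherwise \eqref{pair} holds for $j=1$, so $|z_4|\le l_0+l_{Qq}<l_Q$ by
\eqref{A}, and $a_4$ is informative.

Now let the cost be zero and $a_1\ne a_2$. Comparing the outer terms of
\eqref{B} gives
\begin{equation}
\label{key}
2l_0+l_Q-l_{Qq}<l_q .
\end{equation}
By \eqref{l3} and \eqref{key}, $|l_3|<l_q$. So player $3$ follows his signal
and
\[
l_4=l_3+a_3l_{Qq}=\begin{cases}
l_0+a_3(2l_{Qq}-l_Q) & \text{if } a_3\ne a_2,\\
l_0+a_3l_Q & \text{if } a_3=a_2.
\end{cases}
\]
In the first case, $0<2l_{Qq}-l_Q<l_{Qq}$ by \eqref{B}, so
$|l_4|<l_0+l_{Qq}<l_Q$ and $a_4$ is informative. In the second case, if
$l_0>0$, then $|l_4|<l_Q$ for $a_3=L$ and $l_4>l_Q$ for $a_3=R$, and
Lemma~\ref{lem:rule} applies. If $l_0=0$, a strong signal against $a_3$ cancels
$l_4$ exactly, while every other signal leads to $a_4=a_3$.
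\end{proof}

Conditions \eqref{A} and \eqref{B} can hold together with $l_0>0$, and the
effect of the cost can be large.

\begin{example}
\label{ex}
Let $p_0=0.55$, $p_S=0.496$, $Q=q=0.495$ and $k=\frac12$. Then
\[
e^{l_0}=\tfrac{11}{9},\quad e^{l_q}=55,\quad e^{l_{Qq}}=99,\quad
e^{l_Q}=495,\quad e^{l_{\neg Q}}=\tfrac{999}{505},\quad e^{c_0}=3,\quad
e^{c_1}=\tfrac75 .
\]
After exponentiation, \eqref{A} reads
$\frac{605}{9}<99<405\cdot\frac{505}{999}$ and \eqref{B} reads
$\frac{11}{5}<3<\frac{81}{5}$. The cost raises the probability that player $3$
herds from $0$ to $0.9802$.

The history $(L,R,R)$ has positive probability in both games, and no tie occurs
along it. With zero cost, the public odds of state $R$ move through
$\frac{11}{9},\frac1{81},\frac{55}{9},605$. A strong signal for $L$ lowers
player $4$'s odds only to $\frac{11}{9}>1$, so he always picks $R$. With cost
$\frac12$, the public odds move through
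$\frac{11}{9},\frac1{81},\frac{11}{9},121$. The same signal lowers his odds to
$\frac{11}{45}$, below the cutoff $\frac75$, so his action is informative.
\end{example}

The exception at $(L,R,R)$ has the same source as the increase in herding. The
cost makes agreement by player $2$ more informative, but it makes disagreement
less informative. Without the cost, $(L,R,R)$ reveals a strong second signal
for $R$, and the first and third actions offset each other. A strong signal for
$L$ can then only return player $4$ to the prior, which favours $R$.

Under one more inequality, the exception is too rare to reverse the comparison
of probabilities. The next lemma is not needed for
Proposition~\ref{prop:main}.

\begin{lemma}
\label{lem:prob}
Assume \eqref{A}, \eqref{B} and $l_0+l_{Qq}+2l_{\neg Q}<l_Q$. However ties are
broken, the probability that $a_4$ is uninformative is at most
$p_S(Q+q)(1-Q-q)<\frac14$ with zero cost, and equals
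$(Q+q)^2+(1-Q-q)^2>\frac12$ with cost $k$.
\end{lemma}
\begin{proof}
The second claim follows from Proposition~\ref{prop:main}(b) and (c). Let the
cost be zero. If $a_1=a_2$, then $l_q<a_2l_3<l_Q$ by \eqref{l3} and \eqref{A}.
By Lemma~\ref{lem:rule}(ii), $a_2l_4$ is either $a_2l_3-l_Q\in(-l_Q,0)$ or
$a_2l_3+l_{\neg Q}$, which lies in $(0,l_Q)$ by the added inequality. So $a_4$
is informative.

By Proposition~\ref{prop:main}(c), only $(L,R,R)$ and $(R,L,L)$ remain. One of
these occurs exactly when $s_2$ is strong, $s_1$ points against $s_2$, and
$s_3$ points with $s_2$. In either state, $s_2$ is strong with probability
$p_S$. Given the state and $s_2$, a specified one of $s_1,s_3$ must be correct
and the other wrong, which has probability $(Q+q)(1-Q-q)$.
\end{proof}

Example~\ref{ex} satisfies the added inequality, because
$\frac{11}{9}\cdot99\cdot2^2=484<495$. There the cost raises the probability
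that $a_4$ is uninformative from below $0.005$ to $0.9802$.

\section{Discussion}
\label{sec:discussion}

The original proposition has two hypotheses that were not used above. Both are
redundant. The first, $l_0+c_0<l_{Qq}+l_Q$, is automatic when $k=0$ and follows
from \eqref{B} when $k>0$. The second, $l_0+l_{\neg Q}<l_{Qq}$, is imposed in
part (c). It follows from \eqref{A} and \eqref{B}, which give
$l_0+l_{\neg Q}<l_Q-l_{Qq}<l_{Qq}$. Example~\ref{ex} therefore refutes the
original part (c), whether or not \eqref{A} and \eqref{B} are counted among its
hypotheses.

The discrepancy arises in Table~1 of \cite{heinsalu2019}. For zero cost and
history $(L,R,R)$, the table lists $l_4=l_0-l_{Qq}+l_Q+l_{\neg Q}$. This is the
value obtained if player $3$ is in case (ii) of Lemma~\ref{lem:rule}. By
\eqref{key}, the table's own assumptions put him in case (i), so the value is
$l_0+l_Q$. The two parameter sets in Example~1 of that paper do not expose the
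problem, because they violate the left inequality of \eqref{B}: both have
$e^{l_q}=3$, $e^{l_{Qq}}>82$ and $e^{c_0}\le2$. Example~\ref{ex} above can take
their place.

The original lemmas on players $5$ and $6$ start from the same table, so their
proofs need to be revisited; no claim about those lemmas is made here. The
central finding stands. Under \eqref{A} and \eqref{B}, a cost of imitation
turns a third player who never herds into one who herds more often than not.

\end{document}
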